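# Online Prediction at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online classification of the vertices of a graph by the marginals of an Ising model. At zero temperature this predictor is known to be optimal on trees, up to a constant. We prove that at a suitable positive temperature it is optimal on every graph, and that bond percolation determines both the temperature and the number of mistakes. Our benchmark $L(K)$ is the least concave majorant of the minimax mistake bound for cutsize $K$. On a weighted graph, a single temperature gives at most $40L(K)$ mistakes. On an unweighted graph, a parameter-free mixture of temperatures makes at most $L(K)+O(K\log(2+L(K)/K))$ mistakes for all $K$ simultaneously, so the leading constant is one. Zero temperature can be quadratically worse.

## 1 Introduction

In graph-based semi-supervised learning, the complexity of a labeling is usually measured by its *cutsize*, the total weight of the edges whose ends disagree. The Ising model is the distribution whose energy is this quantity. Its marginals therefore give the most direct way to predict with the cut.

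Herbster, Pasteris and Ghosh [1] analyzed that predictor in the limit of zero temperature, where it is optimal on trees up to a constant factor [2]. On general graphs they obtained a bound quadratic in the cutsize. This leaves two questions. Is Ising prediction optimal beyond trees? If so, at which temperature?

We answer both through percolation. Delete each edge of an unweighted graph independently with probability $2^{-t}$. Let $N_t$ be the size of a smallest vertex set to which every vertex remains joined with probability at least $1/2$. We show that three quantities agree up to a constant factor, and also up to an additive $O(K\log\log n)$ on an $n$-vertex graph:

1. the least concave majorant $L(K)$ of the minimax mistake bound;
2. the percolation quantity $\Lambda(K)=\min_t\,(tK+N_t)$;
3. a mistake bound achieved by the Ising predictor.

The main step turns an arbitrary online algorithm with a small mistake bound into a proof that the graph percolates. Our results concern mistakes, and we do not give a polynomial-time implementation of the predictors.

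The rest of this section defines the predictors and reviews earlier work. Section 2 sets out the benchmark and the tools from percolation. Section 3 gives the two directions of the argument, combines them in Theorem 6, and compares the outcome with known bounds. The longer proofs are in the appendices.

**Ising model at positive temperature.** Let $\mathcal G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge weights $w_e>0$. A labeling $u\in\{0,1\}^V$ has cutsize $\phi(u):=\sum_{(i,j)\in E}w_{ij}|u_i-u_j|$. Logarithms are to base two. For $\beta\ge0$ the Ising distribution is
$$p_\beta(\sigma)\propto 2^{-\beta\phi(\sigma)},\qquad \sigma\in\{0,1\}^V .$$
This corresponds to the temperature $\tau=1/(\beta\ln2)$ of [1]. We consider two strategies, each breaking ties in favor of $0$.

- `Ising`$(\beta)$ predicts the more probable label under $p_\beta$, conditioned on all previous examples.
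- `tempered` predicts the more probable label under $p:=\sum_{\beta=1}^\infty \frac{p_\beta}{\beta(\beta+1)}$, conditioned on the previous examples on which it erred.

The strategy `0-Ising` of [1] uses the limiting marginals as $\beta\to\infty$.

**Mistake bounds for graph labeling.** We use Littlestone's model [3]. The learner knows the graph. On each trial it is shown a new vertex, predicts its label, and then sees the true label. The number of wrong predictions is $M$.

Laplacian methods bound $M$ through effective resistance [4] or its $p$-norm analogue [5]. Reduction to a path gives $O(\phi\log n)$ mistakes [6]. Random spanning trees are optimal up to logarithmic factors for the resistance-weighted cutsize [7]. On trees, optimality within a constant was proved in [2, 1]. As far as we know, Ising prediction has not previously been shown optimal on general graphs at any temperature.

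On the percolation side, the closest work is that of Easo, Severo and Tassion [8]. For infinite graphs they relate uniform percolation to the number of minimal cutsets, and they derive it from uniform transience. Our lower bound probes an edge across which a learner's predictions change. That edge plays a role similar to the "midpoints" of [8, 9]. We also use two classical ideas, the Peierls union bound and the description of a labeling by the mistakes made on it.

## 2 Preliminaries

An *example sequence* $\mathcal S$ is a list of distinct vertices with labels. We write $k(\mathcal S)$ for the least cutsize of a labeling consistent with $\mathcal S$. An *algorithm* is a deterministic map from an example sequence and a new vertex to a prediction. Graphs with *integer weights* include unweighted graphs and multigraphs.

Let $\operatorname{opt}(K)$ be the least worst-case number of mistakes on labelings of cutsize at most $K$, over all algorithms that know $\mathcal G$ and $K$. This is the Littlestone dimension of those labelings [3]. Call a pair $(a,b)$ with $a\ge0$ *valid* if
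$$\operatorname{opt}(K)\le aK+b\quad\text{for all }K\ge0 .$$
Every valid pair has $b\ge\operatorname{opt}(0)=1$. For $K>0$ our benchmark is
$$L(K):=\min\{aK+b:(a,b)\text{ valid}\}.$$
This is the least concave majorant of $\operatorname{opt}$. It is thus no larger than any mistake bound, for any algorithm, that is concave in the cutsize.

With integer weights there are at most $2n^K$ labelings of cutsize at most $K$, as one sees by restricting to a spanning tree. The Halving algorithm [3] then gives
$$L(K)\le 1+K\log n. \tag{1}$$

### 2.1 Percolation nets

For $t\ge0$, let $\mathbb P_t$ be the law under which each edge $e$ is independently *closed* with probability $q_e:=2^{-tw_e}$ and is otherwise *open*. We write $v\leftrightarrow C$ if an open path, possibly of length zero, joins $v$ to the set $C$. Let $c(U)$ be the number of open components that meet $U$. The set $U$ is *separated* if $c(U)=|U|$.

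**Definition 1.** A set $C\subseteq V$ is a *$t$-net* if $\mathbb P_t(v\leftrightarrow C)\ge1/2$ for every $v\in V$. Let $N_t$ be the least size of a $t$-net, and let
$$\Lambda(K):=\min_{t\ge0}\,(tK+N_t).$$
A sequence $v_1,\dots,v_m$ is *$t$-scattered* if $\mathbb P_t(v_i\leftrightarrow\{v_1,\dots,v_{i-1}\})<1/2$ for all $i\ge2$.

The minimum exists because $N_t$ is a nonincreasing, right-continuous step function. A $t$-scattered sequence that cannot be extended is a $t$-net. A $t$-scattered sequence is also scattered at every smaller parameter.

We use three standard facts. The first two can be found in [10, Chapters 1–3] and the third in [11, Section 2.5].

**(F1) Monotonicity.** The probability $p_\beta(\sigma_v=y\mid\mathcal S)$ does not decrease when a label in $\mathcal S$ is changed to $y$, or when an example with label $y$ is added. This follows from the FKG inequality.

**(F2) Comparison with percolation.** Suppose that $t\le\beta/2$, or that the weights are integers and $t\le\beta-1$. Then for every $U\subseteq V$,
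$$p_\beta(\sigma_U\equiv0)\ \ge\ \mathbb E_t\,2^{-c(U)}\ \ge\ 2^{-\mathbb E_t c(U)} .$$
To see this, recall that $p_\beta$ arises by giving independent uniform labels to the components of the random-cluster model. In that model, given all other edges, $e$ is closed with probability at most $2z/(1+z)$, where $z=2^{-\beta w_e}$. This is at most $\min(\sqrt z,2z)\le q_e$. Hence the model stochastically dominates $\mathbb P_t$, and $2^{-c(U)}$ is increasing in the set of open edges. The second inequality is Jensen's.

**(F3) Amplification.** Suppose the weights are integers. Raising $t$ by $s$ multiplies the odds $\mathbb P_t(A)/(1-\mathbb P_t(A))$ of an increasing event $A$ by at least $2^s$. Indeed, view each edge as $w_e$ parallel edges, each open with probability $r=1-2^{-t}$. Then integrate the Moore–Shannon inequality $f'(r)\ge f(r)(1-f(r))/(r(1-r))$ for the probability $f(r)$ of $A$.

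## 3 Mistake Bound Analysis

The analysis has two directions. Section 3.1 shows that a small net makes the Ising predictor accurate. Section 3.2 shows that accurate predictors of any kind force a small net to exist. Section 3.3 combines the two.

### 3.1 Mistake bounds from nets

The usual Bayesian argument bounds $M$ by $\beta\phi(u)$ plus the log-partition function. At a fixed temperature the second term can be linear in $n$, even on a star. The next lemma replaces it by a term that involves only the vertices where mistakes occur.

**Lemma 2** (Proof in Appendix A). *Let the examples be consistent with $u$, and let $U$ be the set of vertices on which the strategy errs. For* `Ising`$(\beta)$,
$$M\le\beta\phi(u)+\log\frac1{p_\beta(\sigma_U\equiv0)} .$$
*For* `tempered` *the same holds for every integer $\beta\ge1$, with $\log(\beta(\beta+1))$ added on the right.*

By (F2), the last term is at most the size of a net plus a fraction of $M$. That fraction can be moved to the left side.

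**Theorem 3** (Proof in Appendix A).

*(a) For every $t\ge0$,* `Ising`$(2t)$ *makes at most $4t\phi(u)+2N_t$ mistakes on every labeling $u$.*

*Now suppose that the weights are integers. Let $K>0$ and $s:=\log(2+\Lambda(K)/K)$.*

*(b) There are $\beta$, $a$ and $b$ with $aK+b\le\Lambda(K)+(s+5)K$ such that* `Ising`$(\beta)$ *makes at most $a\phi(u)+b$ mistakes on every labeling $u$. One may take $\beta=\lceil t+s+1\rceil$, where $t$ attains $\Lambda(K)$.*

*(c) The strategy* `tempered` *makes at most $\Lambda(K)+(3s+11)K$ mistakes on a labeling of cutsize $K$. It makes at most one mistake on a constant labeling.*

### 3.2 Nets from mistake bounds

Let $D(\mathcal S)$ be the event that no open path joins two oppositely labeled vertices of $\mathcal S$. On this event the open components can be labeled consistently with $\mathcal S$, and we ask a learner to predict such a labeling.

We repeatedly probe an edge whose ends the learner predicts differently. If the edge is open, its ends have the same label, so we can force a mistake. The process stops when every such edge is known to be closed. A good learner thus finds a closed cut while meeting few open edges. When $t$ is large, this is unlikely to be possible.

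**Lemma 4** (Proof in Appendix B). *Let $(a,b)$ be valid and let $0\le\mu<\nu$. Suppose that every edge satisfies*
$$2^{1-\mu}(1-q_e)+2^{\nu a w_e}q_e\le1. \tag{2}$$
*Then for every example sequence $\mathcal S$,*
$$\mathbb P_t(D(\mathcal S))\le\frac{2^{\nu b-(\nu-\mu)\lfloor a k(\mathcal S)+b\rfloor}}{1-2^{\mu-\nu}} .$$

One choice of $(\mu,\nu)$ works at every scale of the weights. Another, with $\mu$ close to one, charges about one bit per mistake and preserves the leading constant.

**Theorem 5** (Proof in Appendix C). *Let $(a,b)$ be valid.*

*(a) If $t\ge10a$, then every $t$-scattered sequence has length at most $10b$. Hence $N_t\le10b$.*

*(b) If the weights are integers and $t\ge a+2\log(1+a)+20$, then every $t$-scattered sequence has length at most $b$. Hence $N_t\le b$.*

### 3.3 Global analysis of prediction at positive temperature

We can now state the main result.

**Theorem 6.** *Let $\mathcal G$ be any connected weighted graph and let $K>0$. The mistake bounds below hold for every labeling of cutsize at most $K$ and every order of presentation.*

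*(a) We have $\Lambda(K)/10\le L(K)\le4\Lambda(K)$, and for some $\beta$,*
$$M_{\mathtt{Ising}(\beta)}\le40\,L(K).$$

*(b) Suppose that the weights are integers, and let $\ell:=\log(1+L(K)/K)$. Then*
$$|L(K)-\Lambda(K)|\le(2\ell+20)K .$$
*For some $\beta$,*
$$M_{\mathtt{Ising}(\beta)}\le L(K)+(3\ell+30)K .$$
*Without knowledge of $K$,*
$$M_{\mathtt{tempered}}\le L(K)+(5\ell+45)K .$$

*Proof.* Choose a valid pair with $aK+b=L(K)$. Theorem 5(a) gives $\Lambda(K)\le10L(K)$. Theorem 3(a) shows that $(4t,2N_t)$ is valid for every $t$. Taking $t$ to attain $\Lambda(K)$ proves the rest of (a).

For (b), note that $a\le L(K)/K$. Theorem 5(b) therefore gives
$$\Lambda(K)\le L(K)+(2\ell+20)K. \tag{3}$$
It follows that $2+\Lambda(K)/K\le22(1+L(K)/K)$, so $s\le\ell+4.5$ in Theorem 3. The pair in Theorem 3(b) is valid, which gives $L(K)\le\Lambda(K)+(\ell+9.5)K$.

Substituting (3) into Theorem 3(b) and (c) gives the two mistake bounds, the second for cutsize exactly $K$. That bound is nondecreasing in $K$ and is at least one, so it also covers smaller cutsizes. ∎

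By (1), the additive terms in (b) are $O(K\log\log n)$ for $K\ge1$. They are $o(L(K))$ whenever $L(K)/K\to\infty$. Part (a) covers the remaining regime, which includes dense graphs with far fewer mistakes than cut edges.

The strategy `Ising`$(\beta)$ is permutation-invariant, label-monotone and Markov, so it is *regular* in the sense of [1]. Theorem 6 thus also shows that regularity costs little against $L$.

Positive temperature is essential. The next proposition shows that the quadratic dependence in [1] is real, both for `0-Ising` and for the efficient strategy `longest-path` proposed there.

**Proposition 7** (Proof in Appendix D). *For every integer $K\ge1$ there is an unweighted graph on which* `0-Ising` *and* `longest-path` *make at least $K(K+1)/2$ mistakes on a labeling of cutsize $K$. On the same graph,* `Ising`$(8)$ *makes at most $16\phi(u)+2$ mistakes on every labeling $u$.*

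For a single temperature, the concave majorant is also necessary.

**Proposition 8** (Proof in Appendix D). *For every integer $K\ge1$ there is a graph with integer weights and $\operatorname{opt}(K)\le16K+3$ with the following property. For every $\beta>0$,* `Ising`$(\beta)$ *makes at least $K^2/2$ mistakes on some labeling of cutsize at most $K$.*

We record two further consequences. For a labeling with many classes, the cutsize is the weight of the edges that join different classes.

**Corollary 9** (Proof in Appendix A). *For every $K>0$, some algorithm makes at most $80L(K)$ mistakes on all multiclass labelings of cutsize at most $K$. Here $L$ is the binary benchmark and the number of classes is arbitrary.*

**Corollary 10.** *Let $\mathcal G$ and $\mathcal H$ be connected weighted graphs on the same vertices, with $\phi_{\mathcal H}(u)\le\phi_{\mathcal G}(u)$ for all $u$. Then $N_{40t}(\mathcal G)\le20N_t(\mathcal H)$ for all $t\ge0$.*

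*Proof.* Run `Ising`$(2t)$ on $\mathcal H$. By Theorem 3(a), the pair $(4t,2N_t(\mathcal H))$ is valid for $\mathcal G$. Apply Theorem 5(a). ∎

In particular, a cut sparsifier preserves the function $t\mapsto N_t$ up to constant factors in its argument and its value. No edge-by-edge comparison is needed.

**Computational complexity.** Both strategies need marginals of a ferromagnet with labels of both signs. Approximating such models is in general equivalent to approximating #BIS, the number of independent sets of a bipartite graph [12]. See [13] for a recent subexponential algorithm for #BIS. We do not know whether a polynomial-time learner attains the leading constant of Theorem 6(b).

The benchmark itself can be estimated in randomized polynomial time. Let the weights be integers and let $K\ge1$. For each integer $t$ up to $O(\log n)$, grow a sequence greedily. Append a vertex whenever its estimated probability of connection to the current sequence is below $0.45$. Sampling makes all estimates accurate to $0.05$ with high probability.

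The resulting sequence, of length $m_t$, is $t$-scattered. By (F3) it is also a $(t+1)$-net. Theorem 5(b) and (1) give
$$\Lambda(K)\le\min_t\big((t+1)K+m_t\big)\le L(K)+(2\ell+22)K .$$
By Theorem 6(b), this estimates $L(K)$ to within $(2\ell+22)K$.

**Discussion.** We compare Theorem 6 with (I) the tree bounds of [2, 1], (II) the resistance bound of [4], (III) the path and spanning-tree bounds of [6, 7], and (IV) the superlinear bounds of [5, 1].

For (I), the minimax bound on a tree is within a constant of the largest value of a "blanket" of at most $K$ paths [2]. Deleting the shortest paths shows that this value divided by $K$ is nonincreasing. Hence $L(K)=O(\operatorname{opt}(K))$ on trees, and Theorem 6(a) extends the tree guarantee to all graphs.

Bound (II) has order $\rho\phi+\mathcal N(\rho)$, where $\mathcal N(\rho)$ is a covering number at scale $\rho$ in the resistance metric. It has the same form as $\Lambda$, but it is not tight. For one cut edge on a path it gives order $\sqrt n$, whereas $\Lambda(1)=\log n+O(1)$. Theorem 6 shows that with percolation nets this form of bound is tight against $L$ on every graph.

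The bounds (III) lose logarithmic factors. On the square grid, and on the torus used in the experiments of [1], the Peierls argument gives $N_t=1$ for an absolute constant $t$. A fixed temperature therefore makes $O(\phi+1)$ mistakes there, whatever the size of the graph. Any other uniform lower bound on connection probabilities gives a mistake bound in the same way. Such bounds are derived from isoperimetry in [14].

The bounds (IV) are not concave in the cutsize, so on some graphs they can lie below $L$. Proposition 8 shows that no single temperature can exploit every such gap. We have also not shown that the second-order term $K\ell$ is necessary.

# Technical Appendices

## A Upper bounds (proofs of Lemma 2, Theorem 3 and Corollary 9)

### A.1 Proof of Lemma 2

Write $p_\beta(\mathcal S)$ for the probability that $\sigma$ is consistent with $\mathcal S$. Let $\mathcal S^0$ be $\mathcal S$ with every label replaced by $0$.

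Suppose that $\mathcal S$ is consistent with $u$. The map $\sigma\mapsto\sigma\oplus u$ is a bijection from the labelings consistent with $\mathcal S^0$ to those consistent with $\mathcal S$. Since $\phi(\sigma\oplus u)\le\phi(\sigma)+\phi(u)$,
$$p_\beta(\mathcal S)\ge2^{-\beta\phi(u)}\,p_\beta(\mathcal S^0). \tag{4}$$

Consider `Ising`$(\beta)$ on the examples $(v_i,y_i)$. Let $\mathcal S_i$ consist of the first $i$ of them, and put
$$r_i:=p_\beta(\sigma_{v_i}=y_i\mid\mathcal S_{i-1}),\qquad r_i^0:=p_\beta(\sigma_{v_i}=0\mid\mathcal S_{i-1}^0).$$
By (F1) and the symmetry between the two labels, $r_i\le r_i^0$ on every trial. On a mistake, $r_i\le1/2$. The chain rule and (4) give
$$2^{-\beta\phi(u)}\le\prod_i\frac{r_i}{r_i^0}\le\prod_{i:\,v_i\in U}\frac1{2r_i^0}. \tag{5}$$
By (F1), removing the vertices outside $U$ from the conditioning cannot increase $r_i^0$. A second use of the chain rule gives
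$$\prod_{i:\,v_i\in U}r_i^0\ge p_\beta(\sigma_U\equiv0). \tag{6}$$
Inequalities (5) and (6) prove the first claim.

For `tempered`, let $\mathcal R$ be the sequence of examples on which it errs. Each of these has conditional $p$-probability at most $1/2$ given its predecessors in $\mathcal R$. Hence
$$2^{-M}\ge p(\mathcal R)\ge\frac{p_\beta(\mathcal R)}{\beta(\beta+1)} .$$
Applying (4) to $\mathcal R$ finishes the proof. ∎

### A.2 Proof of Theorem 3

Let $C$ be a $t$-net of size $N_t$. Suppose that (F2) applies to the parameters $(\beta,t')$, and that $\mathbb P_{t'}(v\not\leftrightarrow C)\le\varepsilon$ for all $v$. For every set $U$,
$$c(U)\le|C|+|\{v\in U:v\not\leftrightarrow C\}| .$$
Thus $\mathbb E_{t'}c(U)\le N_t+\varepsilon|U|$. Since the mistake set has $M$ elements, Lemma 2 and (F2) give
$$(1-\varepsilon)M\le\beta\phi(u)+N_t+\lambda. \tag{7}$$
Here $\lambda=0$ for `Ising`$(\beta)$, and $\lambda=\log(\beta(\beta+1))$ for `tempered`.

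**Part (a).** Take $t'=t$, $\beta=2t$ and $\varepsilon=1/2$.

**Part (b).** Let $t$ attain $\Lambda(K)$, and put $x:=\Lambda(K)/K=t+N_t/K$. Then $s=\log(2+x)\le1+x$. Take $t'=t+s$ and $\beta=\lceil t+s+1\rceil$. By (F3) we may use $\varepsilon=1/(2+x)$.

Inequality (7) gives the mistake bound with $(a,b)=(\beta,N_t)/(1-\varepsilon)$. Moreover,
$$aK+b\le\Big(1+\frac1{1+x}\Big)(x+s+2)K\le(x+s+5)K,$$
because $x+s+2\le3(1+x)$.

**Part (c).** Here $K$ is a positive integer. Keep the parameters of (b). We have $\beta+1\le x+s+3\le2(2+x)$, so $\lambda\le2s+2\le4(1+x)$. The extra term is therefore
$$\frac{\lambda}{1-\varepsilon}=\lambda+\frac{\lambda}{1+x}\le2s+6\le(2s+6)K .$$

Finally, let $u$ be constant. Since $\mathcal G$ is connected, the random-cluster representation shows that any two vertices agree with probability greater than $1/2$ under every $p_\beta$ with $\beta\ge1$. After one mistake, `tempered` therefore predicts every label correctly. ∎

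### A.3 Proof of Corollary 9

Let $t$ attain $\Lambda(K)$ and put $\beta=2t$. For each class $y$, relabel the previous examples by the indicator of $y$. Let $f_y$ be the resulting conditional $p_\beta$-probability that the queried vertex has label $1$.

For $y\ne y'$, (F1) and symmetry give $f_{y'}\le1-f_y$. So at most one class has $f_y>1/2$. Predict that class if it exists, and predict arbitrarily otherwise. On a mistake, the true class has $f_y\le1/2$.

Now multiply the first inequality of (5) over the indicator labelings of the classes that occur in $u$. Their cutsizes sum to $2\phi(u)$, and the numbers $r_i^0$ are the same for all of them. Every factor is at most one, and each mistake supplies a factor at most $1/(2r_i^0)$.

Together with (6), this gives Lemma 2 with $2\beta\phi(u)$ in place of $\beta\phi(u)$. As in part (a) above,
$$M\le8t\phi(u)+2N_t\le8\Lambda(K)\le80L(K). \qquad ∎$$

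## B The probing tree (proof of Lemma 4)

Put $j_0:=\lfloor ak(\mathcal S)+b\rfloor$. For each integer $j\ge j_0$, fix an algorithm $\mathcal A_j$ that makes at most $j$ mistakes on every labeling $u$ with $\lfloor a\phi(u)+b\rfloor\le j$. It exists by validity, applied at the largest cutsize among these labelings.

**Construction.** We build a rooted tree for each $j$. A node carries an example sequence $\mathcal T$ extending $\mathcal S$, together with disjoint edge sets $O$ and $F$. We maintain two invariants:

1. Both ends of every edge of $O$ occur in $\mathcal T$, with equal labels.
2. The algorithm $\mathcal A_j$ makes at least $|O|$ mistakes on $\mathcal T$.

The root is $(\mathcal S,\emptyset,\emptyset)$. At a node, define a labeling $h$ as follows. On the vertices of $\mathcal T$ it takes their given labels. On every other vertex it takes the prediction that $\mathcal A_j$ would make there immediately after $\mathcal T$.

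The node is a leaf if every edge cut by $h$ lies in $F$. Otherwise, choose an edge $e\notin F$ cut by $h$. By the first invariant, $e\notin O$. The node has up to three children.

- The *closed child* adds $e$ to $F$.
- For $y\in\{0,1\}$, the *open child with label $y$* exists if $\mathcal T$ gives neither end of $e$ the label $1-y$. In that case, the end of $e$ at which $h=1-y$ does not occur in $\mathcal T$. Append it with label $y$, which causes a mistake. Then append the other end with label $y$, unless it is already present. Add $e$ to $O$.

Both invariants are preserved. Each step adds a new edge to $O\cup F$, so the tree is finite.

Write $w(F):=\sum_{e\in F}w_e$. Call a leaf of the $j$th tree *good* if
$$|O|\le j\le a\,w(F)+b. \tag{8}$$

**Claim.** *For every configuration in $D(\mathcal S)$, some tree has a good leaf whose edges $O$ are open and whose edges $F$ are closed.*

*Proof.* On $D(\mathcal S)$ there is a labeling consistent with $\mathcal S$ whose cut edges are all closed. Choose such a labeling $\sigma$ of least cutsize, and put $j:=\lfloor a\phi(\sigma)+b\rfloor\ge j_0$.

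Descend the $j$th tree, keeping $\mathcal T$ consistent with $\sigma$. If the probed edge is closed, take the closed child. If it is open, then $\sigma$ gives both of its ends the same label $y$. The open child with label $y$ then exists, and we take it.

At the leaf reached, the second invariant and the guarantee of $\mathcal A_j$ give $|O|\le j$. The labeling $h$ of this leaf is consistent with $\mathcal S$. Its cut edges lie in $F$ and so are closed. By the choice of $\sigma$,
$$\phi(\sigma)\le\phi(h)\le w(F).$$
This gives the second inequality of (8). □

**Summing over the leaves.** At a good leaf, $2^{\mu(j-|O|)+\nu(aw(F)+b-j)}\ge1$. The claim and a union bound therefore give
$$
\begin{aligned}
\mathbb P_t(D(\mathcal S))
&\le\sum_{j\ge j_0}\ \sum_{\text{good leaves}}\ \prod_{e\in O}(1-q_e)\prod_{e\in F}q_e\\
&\le\sum_{j\ge j_0}2^{\nu b-(\nu-\mu)j}\sum_{\text{leaves}}\ \prod_{e\in O}\big(2^{-\mu}(1-q_e)\big)\prod_{e\in F}\big(2^{\nu aw_e}q_e\big).
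\end{aligned}
$$
Give an open child the weight $2^{-\mu}(1-q_e)$ and a closed child the weight $2^{\nu aw_e}q_e$. By (2), the weights of the children of any node sum to at most one. By induction on the height, each inner sum is at most one. Summing the geometric series proves the lemma. ∎

## C Scattered sequences (proof of Theorem 5)

In each part it is enough to prove the claim at one parameter no larger than the stated threshold. Let $v_1,\dots,v_m$ be $t$-scattered and let $U:=\{v_1,\dots,v_m\}$. The number $c(U)$ counts the vertices $v_i$ that are joined to none of their predecessors. Hence
$$\mathbb E_tc(U)\ge1+\frac{m-1}{2}. \tag{9}$$
We bound the same expectation from above. Observe that if a set $W$ is separated, then $D(\mathcal S)$ holds for every labeling $\mathcal S$ of $W$.

### C.1 Arbitrary weights

Take $t=10a$, $\mu=2$ and $\nu=5$. With $z:=2^{-5aw_e}$, the left side of (2) is
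$$\frac{1-z^2}{2}+z=1-\frac{(1-z)^2}{2}\le1 .$$

Given $W\subseteq V$, choose a labeling $\mathcal S$ of $W$ that maximizes $k(\mathcal S)$. Every labeling of $W$ then extends to a labeling of cutsize at most $k(\mathcal S)$. An adversary can thus force a mistake at each vertex of $W$, so
$$|W|\le\operatorname{opt}(k(\mathcal S))\le\lfloor ak(\mathcal S)+b\rfloor .$$
Lemma 4 gives
$$\mathbb P_t(W\text{ is separated})\le\tfrac87\,32^{b}\,8^{-|W|}.$$

In a given configuration, choose one vertex of $U$ from each component that meets $U$. Every subset of these representatives is separated. By the binomial theorem,
$$\mathbb E_t4^{c(U)}\le\sum_{W\subseteq U}3^{|W|}\,\mathbb P_t(W\text{ is separated})\le\tfrac87\,32^b\big(\tfrac{11}8\big)^m .$$
Since $8/7<4^{1/2}$ and $11/8<4^{1/4}$, Jensen's inequality gives
$$\mathbb E_tc(U)\le\frac12+\frac{5b}2+\frac m4 .$$
Comparing with (9), we obtain $m\le10b$. ∎

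### C.2 Integer weights

Put $A:=\max(1,\lceil a\rceil)$ and $B:=\lfloor b\rfloor\ge1$. Cutsizes and mistake counts are integers, so $(A,B)$ is valid. Set
$$\gamma:=\log(8A)+14,\qquad \mu:=1+\frac1A,\qquad \nu:=\mu+\frac\gamma A,\qquad t:=\nu A+\log(2A).$$
Then $t=A+2\log A+19\le a+2\log(1+a)+20$.

By convexity, $2^{-1/A}\le1-1/(2A)$. Since $w_e\ge1$, the left side of (2) for the pair $(A,B)$ is at most
$$2^{-1/A}+(2A)^{-w_e}\le1 .$$
Also $1-2^{\mu-\nu}\ge1-2^{-1/A}\ge1/(2A)$, and $Ak(\mathcal S)+B$ is an integer. Lemma 4 now gives
$$\mathbb P_t(D(\mathcal S))\le2A\cdot2^{\mu B-\gamma k(\mathcal S)}\le4^{B-1}\cdot8A\cdot2^{-\gamma k(\mathcal S)}. \tag{10}$$

Let $|W|\ge2$. Take a closed walk that traverses each edge of a spanning tree twice. List $W$ in order of first visit, and let $\mathcal S$ label it alternately. Any labeling consistent with $\mathcal S$ cuts each of the $|W|-1$ portions of the walk between consecutive first visits. Hence $2k(\mathcal S)\ge|W|-1$ and $k(\mathcal S)\ge1$. From (10),
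$$\mathbb P_t(W\text{ is separated})\le4^{B-1}\,128^{-(|W|-1)} .$$
This inequality holds trivially for $|W|=1$ as well.

Choose representatives as before, now always including $v_1$. Then
$$
\mathbb E_t256^{c(U)-1}\le\sum_{W:\ v_1\in W\subseteq U}255^{|W|-1}\,\mathbb P_t(W\text{ is separated})
\le4^{B-1}\Big(1+\frac{255}{128}\Big)^{m-1}\le4^{B+m-2}.
$$
Jensen's inequality and (9) give $(m-1)/2\le(B+m-2)/4$. Thus $m\le B\le b$. ∎

## D Examples (proofs of Propositions 7 and 8)

### D.1 Proof of Proposition 7

The graph $\mathcal Q_K$ has hubs $h_0,\dots,h_K$. For $1\le i\le K$, *stage $i$* consists of $i$ internally disjoint paths of length three from $h_{i-1}$ to $h_i$.

At $t=4$, stage $i$ has no open path with probability at most $(3/16)^i$. Every vertex is a hub or is adjacent to one. Hence
$$\mathbb P_4(v\not\leftrightarrow h_0)\le\frac1{16}+\frac3{13}<\frac12 .$$
So $N_4=1$, and Theorem 3(a) gives the bound for `Ising`$(8)$.

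Now label $h_K$ by $1$ and every other vertex by $0$. The cutsize is $K$. Present $h_0$ and $h_K$ first. For $i=1,\dots,K$, present the $i$ neighbors of $h_i$ in stage $i$, followed by $h_i$ if $i<K$.

While these neighbors are presented, $h_{i-1}$ is known to have label $0$ and the minimum cutsize is $i$. Every minimum cut labels $h_i$ by $1$, since the later stages have more than $i$ paths. The minimum cuts therefore cut each path of stage $i$ exactly once and cut nothing else. The positions on different paths can be chosen independently.

The path containing the queried vertex still has all three positions available, and two of them give that vertex the label $1$. So `0-Ising` predicts $1$.

In the Picard–Queyranne graph used in [1], the longest path from the source to this vertex has length two. The longest path from it to the target has length one. So `longest-path` also predicts $1$. Both strategies thus err $i$ times in stage $i$. ∎

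### D.2 Proof of Proposition 8

Attach to $h_0$ in $\mathcal Q_K$ a new leaf $x$, by an edge of weight one. Also attach $K^2$ paths of length $r$, with all edge weights $K+1$. We choose $r$ below.

A labeling of cutsize at most $K$ gives every vertex of the heavy paths the label of $h_0$. Run `Ising`$(8)$ on $\mathcal Q_K$, treat these vertices as copies of $h_0$, and allow one mistake on $x$. This shows that $\operatorname{opt}(K)\le16K+3$.

The attached trees do not change the Ising distribution on $\mathcal Q_K$. On the mistakes counted in Appendix D.1, the marginal of the wrong label tends to $2/3$ as $\beta\to\infty$. So there is a $\beta_0$, independent of $r$, such that `Ising`$(\beta)$ makes those $K(K+1)/2$ mistakes whenever $\beta\ge\beta_0$.

For $0<\beta<\beta_0$, label only $x$ by $1$. Present $x$, and then the far ends of the heavy paths. Put $J:=\beta\ln2/2$ and $\eta:=\tanh((K+1)J)$. After $i$ ends have been shown, the conditional mean of $2\sigma_{h_0}-1$ is
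$$\tanh\big(J-i\operatorname{artanh}(\eta^r)\big).$$
By convexity, $\operatorname{artanh}(\eta^r)\le\eta^{r-1}(K+1)J$.

Choose $r$ so that $K^2(K+1)\eta^{r-1}<1$ at $\beta=\beta_0$. The same inequality then holds at every smaller $\beta$. The displayed mean is therefore positive for all $i<K^2$. The corresponding mean at the next end is $\eta^r$ times as large, so it is positive too. Every end is predicted to have label $1$, which gives $K^2$ mistakes. ∎
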